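# Randomized Buyback Is Strictly Harder for Gross Substitutes than for Linear Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unit cost buyback problem, elements are accepted online and can later be canceled for a fixed fee. Fukuda, Shioura, and Tokuyama showed that deterministic algorithms have the same optimal competitive ratio for M♮-concave valuations as for linear valuations on matroids. We prove that this equality fails for randomized algorithms against an oblivious adversary. We determine the optimal randomized ratio in the linear case and show that, for every positive fee, the optimal ratio for gross substitutes valuations is strictly larger, already with capacity three. For small fees the two ratios differ in the leading term of their excess over one. We do not compute the size of the gap. We also show that, for small fees, one random bit suffices to beat the deterministic ratio for all monotone M♮-concave valuations.

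*Keywords:* buyback problem, randomized online algorithm, lower bound, gross substitutes valuation, valuated matroid

## 1. Introduction

We study how far randomization can improve the results of Fukuda, Shioura, and Tokuyama [10] on the buyback problem. In particular, we ask whether discrete concave valuations remain as easy as linear ones.

### 1.1. Model of Randomized Buyback Problem

An instance consists of a finite ordered set $N$, the family $\mathcal F\subseteq 2^N$ of independent sets of a matroid, and a monotone valuation $v:\mathcal F\to\mathbb R$ with $v(\emptyset)=0$. Each element must be accepted or rejected on arrival, and the set held must always belong to $\mathcal F$. A held element can be canceled at cost $c>0$. Rejections and cancellations are final. The *payoff* is the value of the final set minus the total cancellation cost.

The algorithm knows $c$ and a number $\ell>0$ such that $v(X)\ge \ell|X|$ for all $X\in\mathcal F$. It sees $v$ and $\mathcal F$ on the elements that have arrived, and it does not know when the input ends. We put $f=c/\ell$ and $\mathrm{OPT}=\max_{X\in\mathcal F}v(X)$.

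A randomized algorithm is *$\rho$-competitive* if its expected payoff is at least $\mathrm{OPT}/\rho$ on every instance. The instance is fixed before the random choices are made.

The deterministic problem is solved.

**Theorem 1.1** ([10, 11]). *The optimal deterministic competitive ratio is*
$$r^*(f)=1+\tfrac12\big(f+\sqrt{f^2+4f}\big),$$
*both for linear valuations on matroids and for M♮-concave valuations.*

### 1.2. Our Results

For $\rho>1$, let $\mu(\rho)$ be the positive solution of $\mu=\rho(1-e^{-\mu})$. It is increasing in $\rho$. Define $\mu^*>0$ and $\rho^*=\rho^*(f)$ by
$$\mu^*-1+e^{-\mu^*}=\ln(1+f),\qquad \rho^*=\frac{\mu^*}{1-e^{-\mu^*}}. \tag{1.1}$$
For example, $r^*(1/2)=2$ and $\rho^*(1/2)\approx1.62$. We first settle the linear case, which is our benchmark.

**Theorem 1.2.** *For linear valuations on matroids there is a $\rho^*(f)$-competitive randomized algorithm. No smaller ratio is possible, even under the constraint $|X|\le m$ for any fixed known $m\ge1$.*

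Our main result is that this ratio cannot be approached for gross substitutes (GS) valuations.

**Theorem 1.3.** *For every $f>0$ there is $\varepsilon>0$ such that no randomized algorithm is $(\rho^*(f)+\varepsilon)$-competitive for GS valuations under the constraint $|X|\le3$.*

The same bound follows for the larger class of M♮-concave valuations. It does not depend on any restriction on running time.

As $f\to0$, we have $\rho^*(f)=1+\sqrt{f/2}+O(f)$ and $r^*(f)=1+\sqrt f+O(f)$. The next theorem places the randomized M♮-concave problem strictly between these two in the coefficient of $\sqrt f$.

**Theorem 1.4.** (i) *There are absolute constants $\alpha>1/\sqrt2$ and $f_0>0$ such that, for $0<f\le f_0$, every randomized algorithm for GS valuations under the constraint $|X|\le3$ has ratio at least $1+\alpha\sqrt f$.*

(ii) *For $0<f<4/3$, there is an algorithm for M♮-concave valuations that uses one random bit and has ratio at most $1/(1-\sqrt{3f}/2)$.*

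The idea of the lower bound is as follows. Linear weights put all elements on one scale, and an optimal algorithm rounds this scale with a single random offset. A GS valuation can present three unrelated kinds of elements and reveal only later how their levels compare. We show that a nearly optimal algorithm must renew each kind periodically, with a uniformly distributed phase. By shifting the three scales, the adversary makes the phases behave as if they were independent. It then presents three spanning trees of $K_4$. These force one edge to be chosen in a certain interval with probability at least $10/27$, whereas uniformity allows only $1/3$.

### 1.3. Related Work

Buyback was introduced, with fees proportional to the weights, by Babaioff, Hartline, and Kleinberg [2] and by Constantin et al. [5]. Ashwinkumar and Kleinberg [1] found the optimal randomized ratio for that model on matroids. Our linear algorithm uses their method of rounding weights at random and then running the greedy algorithm. We also follow them in using slowly increasing inputs with an unknown stopping time. Ekbatani, Feng, and Niazadeh [7] studied proportional fees in online matching. For unit fees, the tight bounds of Kawase, Han, and Makino [11] and of [10] concern deterministic algorithms. We know of no earlier separation of linear and GS valuations in the buyback problem.

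Our instances use the determinantal valuated matroids of Dress and Wenzel [6]. The matroid of $K_4$ is the classical example in which two bases have no bijection of symmetric exchanges [4]. Bollen and Draisma [3] found a related obstruction to distributing a sequence of bases online, in their work on Rota's basis conjecture.

## 2. Preliminaries on M♮-concave Functions

A function $v:2^N\to\mathbb R\cup\{-\infty\}$ that is finite somewhere is *M♮-concave* if, for all $X,Y$ of finite value and all $i\in X\setminus Y$,
$$v(X)+v(Y)\le\max\Big\{v(X-i)+v(Y+i),\ \max_{j\in Y\setminus X}\big[v(X-i+j)+v(Y+i-j)\big]\Big\}. \tag{2.1}$$
A valuation on $\mathcal F$ is extended by $-\infty$ outside $\mathcal F$. We use the following standard facts.

**Proposition 2.1** ([9], [12, Chapters 6 and 8]).

1. *A finite-valued function is GS if and only if it is M♮-concave. Its restriction to sets of size at most $m$ is then M♮-concave.*
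2. *M♮-concavity is preserved by adding a linear function, and by the projection $X\mapsto\max_{Y\subseteq E}v(X\cup Y)$ onto $N\setminus E$.*
3. *If $v$ is M♮-concave and $v(\emptyset)$ is finite, then $V(R)=\max_{X\subseteq R}v(X)$ is M♮-concave and submodular. Moreover, $\pi(q)=\max_X\{v(X)-\sum_{i\in X}q_i\}$ is submodular on $\mathbb R^N$.*
4. *If $v$ is M♮-concave and $|X|=|Y|$, then (2.1) holds without its first alternative.*

Let $\mathbb K$ be the field of quotients of finite sums $\sum a_it^{u_i}$ with real coefficients and real exponents. The degree of such a sum is its largest exponent. The degree of a quotient is the difference of the degrees, and $\deg0=-\infty$. Let $\mathcal O$ be the ring of elements of degree at most zero, and let $e_1,e_2,e_3$ be the unit vectors of $\mathbb K^3$.

Given a vector in $\mathbb K^3$ for each element of $N$, define
$$v(X)=\ell|X|+\max\big\{\deg\det(p_1,p_2,p_3)\ \big|\ p_1,p_2,p_3\in X\cup\{e_1,e_2,e_3\}\big\}. \tag{2.2}$$
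The degree of the determinant is a valuated matroid [6], that is, an M♮-concave function that is finite only on sets of one size. By parts 1–3 of Proposition 2.1, $v$ is a GS valuation. It is monotone, with $v(\emptyset)=0$ and $v(X)\ge\ell|X|$.

## 3. Linear Valuations

For a function $y$ that vanishes on $(-\infty,0]$, write
$$\Lambda y(s)=\int_{s-1}^s y(\sigma)\,d\sigma-c(s-1)^+ .$$
Define $\psi$ by
$$\psi(s)=0\ \ (s\le0),\qquad \psi(s)=\ell\ \ (0<s\le1/\rho^*),\qquad \psi(s)=\rho^*\Lambda\psi(s)\ \ (s\ge1/\rho^*). \tag{3.1}$$
This linear Volterra equation has a unique solution that is continuous on $(0,\infty)$. The next lemma is proved in Appendix A.

**Lemma 3.1.** *The function $\psi$ is strictly increasing on $[1/\rho^*,\infty)$, and $\psi(s)-cs/(1-1/\rho^*)$ has a finite limit as $s\to\infty$.*

### 3.1. The Online Algorithm

Draw $U$ uniformly from $(0,1]$. The *level* of an element of weight $x$ is the number of integers $k\ge0$ with $\psi(U+k)\le x$. Reject elements of level zero. Add any other element if this is feasible. Otherwise, find a held element of least level in the circuit created, and exchange the two if the new level is strictly larger.

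This is the matroid greedy algorithm for the levels, and levels are monotone in the weights. Hence the final set has the same multiset of levels as the elements of positive level in an optimal basis $B^*$. Each acceptance raises the total level by at least one. The payoff is therefore at least
$$\sum_{i\in B^*}\big[\psi(U+n_i-1)-c(n_i-1)^+\big],$$
where $n_i$ is the level of $i$.

Write the weight of $i$ as $\psi(s)$ with $s\ge1/\rho^*$. Then $U+n_i-1$ is uniform on $(s-1,s]$, and $\mathbb E(n_i-1)^+=(s-1)^+$. The term of $i$ thus has expectation $\Lambda\psi(s)=\psi(s)/\rho^*$. This proves the upper bound in Theorem 1.2.

### 3.2. Increasing Inputs

**Lemma 3.2.** *Let $h>0$. Suppose that finitely many elements of each weight $\ell,\ell+h,\ell+2h,\dots$ arrive in increasing order, and that at most $m$ can be held. Suppose that $v(X)$ is at most the total weight of $X$, and that $\mathrm{OPT}\ge mx$ once the elements of weight $x$ have arrived.*

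*For a $\rho$-competitive algorithm, let $mP(x)$ be the expected number of accepted elements of weight at most $x$. Let $y(s)=\min\{x\mid P(x)\ge s\}$ for $s>0$. Then $y$ is finite, $y=\ell$ on $(0,1/\rho]$, and*
$$y(s)\le\rho\Lambda y(s)+h\qquad(s\ge1/\rho).$$

*Proof.* Stop after the elements of weight $x$, and put $s=P(x)$. The held elements are among the accepted ones and number at most $m$, so their expected weight is at most $m\int_{s-1}^sy$. The expected number of cancellations is at least $m(s-1)^+$. Hence
$$\Lambda y(P(x))\ge x/\rho. \tag{3.2}$$
If $P$ were bounded, the left side would be at most $\int_{[\ell,x]}z\,dP(z)=o(x)$. So $y$ is finite. Taking $x=\ell$ gives $P(\ell)\ge1/\rho$, and therefore $\Lambda y(1/\rho)=\ell/\rho$.

Since $y$ is nondecreasing, $\Lambda y$ is concave on each interval where $y$ is constant. By (3.2), $\Lambda y\ge\ell/\rho$ on $[1/\rho,P(\ell)]$. Likewise $\Lambda y\ge(x-h)/\rho$ on $(P(x-h),P(x)]$ for each weight $x>\ell$, and $y=x$ there. ∎

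To finish Theorem 1.2, present $m$ elements of each weight. Put $\mu=\mu(\rho)$ and $\beta=\mu/\rho=1-e^{-\mu}$. Lemma 3.2 gives
$$y(s)\le\rho\Lambda y(s)+h+\ell(1-\rho s)^+\qquad(s>0).$$
Multiply by $e^{-\mu s}$ and integrate over $(0,T)$. The terms in $y$ can be dropped, because
$$\rho\int_0^Te^{-\mu s}\int_{s-1}^sy(\sigma)\,d\sigma\,ds\le\int_0^Te^{-\mu\sigma}y(\sigma)\,d\sigma .$$
Letting $T\to\infty$ and $h\to0$, we obtain $ce^{-\mu}\le\ell(e^{-\beta}-1+\beta)$. This says that $\ln(1+f)\le\mu-1+e^{-\mu}$, so $\rho\ge\rho^*$. ∎

## 4. Our Hard Instances

Fix a $\rho$-competitive algorithm for GS valuations with capacity three, where $\rho>1$. Put $\mu=\mu(\rho)$. In Sections 4 and 5 we rescale all values so that
$$c=1-1/\rho,\qquad \ell=c/f .$$
We also fix a step size $h>0$.

### 4.1. Moves

All instances use the valuation (2.2) and begin with three elements whose vectors are $e_1,e_2,e_3$. The adversary keeps an invertible $3\times3$ matrix $Q$ over $\mathbb K$, called the *frame*. Its columns are denoted $b_1,b_2,b_3$, and initially it is the identity. The adversary makes two kinds of moves.

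* A *single move* has one active column, so its active set is $I=\{i\}$.
* A *joint move* first replaces $Q$ by $QA$ for a real invertible matrix $A$. Its active set is $I=\{1,2,3\}$.

A move has a real length $L>0$. At time $u\in[0,L]$ of the move, each active column equals $t^u$ times its value at time zero. At the times $u=0,h,2h,\ldots$ smaller than $L$, the active columns arrive as new elements.

Put $Z=3\ell+\deg\det Q$. This quantity grows at rate $|I|$. At the end of any move, each column $b_i$ has a multiple $t^{-g}b_i$ with $0\le g\le h$ among the arrived elements. Hence
$$\mathrm{OPT}\ge Z-3h. \tag{4.1}$$

### 4.2. Slots and Histories

To bound the payoff, we maintain three *slots* along each run of the algorithm. They are used only in the analysis. Slot $j$ contains a vector $p_j=t^{-g_j}Qz_j$, where $g_j\ge0$ is its *age* and $z_1,z_2,z_3\in\mathbb R^3$ are independent. Initially $p_j=e_j$. We keep the following invariant.

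> (∗) The $\mathcal O$-module generated by $p_1,p_2,p_3$ contains $e_1,e_2,e_3$ and every vector accepted so far.

In a joint move all three slots are active, and their ages grow at unit rate. Single moves will be made only when $p_j=t^{-g_j}b_j$ for all $j$. In a single move on $i$, only slot $i$ is active and ages.

Suppose that a column $b$ is accepted. Write $b=\sum_ja_jt^{g_j}p_j$ with real $a_j$. Among the slots with $a_j\ne0$, take one of greatest age, say slot $k$, and replace its vector by $b$. We call this a *renewal* of slot $k$. Independence is preserved. So is (∗), since
$$p_k=a_k^{-1}\Big(t^{-g_k}b-\sum_{j\ne k}a_jt^{g_j-g_k}p_j\Big).$$

Suppose that every slot of age less than one contains a vector of the form $t^{-g}b_i$. A *tidying step* replaces the other slot vectors by $t^{-1}b_i$ for the missing indices $i$, and numbers the slots by their columns. The new module contains all three vectors $t^{-1}b_i$, hence also the removed vectors. So (∗) is preserved, and afterwards all ages are at most one.

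A *history* is a finite, nonrandom sequence of moves and tidying steps. It is *tidy* if it is empty or ends with a tidying step. It is *diagonal* if it is a tidy history followed by zero or more single moves. We impose two rules, which guarantee the conditions required above in every run.

* A single move may follow only a diagonal history.
* A tidying step may follow only a diagonal history or a joint move of length at least one.

Shortening the last move of a history gives another history. Quantities attached to histories are therefore defined at every time within a move.

Let $\nu$ be the number of elements accepted so far. By (∗), the held set has value at most $3\ell+\deg\det(p_1,p_2,p_3)=Z-\sum_jg_j$. At least $\nu-3$ elements have been canceled. By (4.1) and competitiveness, every history satisfies
$$S:=\mathbb E\Big[cZ-\sum_jg_j-c(\nu-3)\Big]+3h\ \ge\ 0. \tag{4.2}$$

## 5. Analysis of Hard Instances

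### 5.1. Bounding a Potential

Define
$$\varphi(g)=\begin{cases}\big(e^{-\mu(1-g)}-1+\mu(1-g)\big)/\mu&(0\le g\le1),\\ 0&(g\ge1),\end{cases}\qquad \Delta(g)=g-1+\varphi(g)+\frac c\mu .$$
The function $\varphi$ is nonincreasing with $\varphi(0)=c$, and $\Delta$ is nondecreasing. On $[0,1]$ we have $\Delta(g)=(e^{-\mu(1-g)}-1/\rho)/\mu$. Direct calculation gives
$$c+\varphi'(g)=\mu\Delta(g)-\mu(g-1)^+,\qquad \varphi(g)\ge\tfrac12\mu e^{-\mu}\big((1-g)^+\big)^2,\qquad \int_0^1\Delta=0. \tag{5.1}$$

For $J\subseteq\{1,2,3\}$, put $S_J=S+\sum_{j\in J}\mathbb E\Delta(g_j)$. Our potential is
$$\Phi=S_{\{1,2,3\}}=\mathbb E\Big[cZ-c(\nu-3)+\sum_j\varphi(g_j)\Big]+3\Big(\frac c\mu-1+h\Big). \tag{5.2}$$
Tidying does not change $\Phi$.

**Lemma 5.1.** *For a move of length $L$ with active set $I$, and for $J\supseteq I$,*
$$S_J(0)=e^{-\mu L}S_J(L)+\int_0^L\mu e^{-\mu u}\Big(S_{J\setminus I}(u)+\mathbb E\sum_{j\in I}(g_j(u)-1)^+\Big)du+\mathbb E\sum e^{-\mu u}\varphi(g).$$
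*The last sum is over renewals, where $u$ is the time of the renewal and $g$ is the age of the replaced vector.*

*Proof.* Let $\hat S_J$ be the random quantity whose expectation defines $S_J$. Between renewals its derivative is $\sum_{j\in I}(c+\varphi'(g_j))$. By (5.1), this equals
$$\mu(\hat S_J-\hat S_{J\setminus I})-\mu\sum_{j\in I}(g_j-1)^+ .$$
A renewal changes $\hat S_J$ by $-c+\varphi(0)-\varphi(g)=-\varphi(g)$. Integrate the changes of $e^{-\mu u}\hat S_J(u)$ and take expectations. ∎

**Lemma 5.2.** *Every history has $\Phi\ge0$. Every diagonal history has $S_J\ge0$ for all $J$.*

*Proof.* By (4.2), we always have $S_J\ge-3|\Delta(0)|$. Append a joint move and let $L\to\infty$ in Lemma 5.1. This gives $\Phi\ge0$. For the second statement use induction on $|J|$, appending a single move on some $i\in J$ and again letting $L\to\infty$. ∎

A *continuation* of a tidy history is a sequence of further moves and tidying steps that ends in a tidy history. Its length is the total length of its moves. Its *waste* is
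$$W=\int\Big(S_{\{1,2,3\}\setminus I}(u)+\mathbb E\sum_{j\in I}(g_j(u)-1)^+\Big)du+\frac12\,\mathbb E\sum_{\text{renewals}}\big((1-g)^+\big)^2,$$
where the integral runs over all its moves and $I$ is the current active set. All terms are nonnegative. For a continuation of length at most five, Lemmas 5.1 and 5.2 and (5.1) give
$$\Phi(\text{start})\ge e^{-5\mu}\Phi(\text{end})+\mu e^{-6\mu}W. \tag{5.3}$$

The next lemma is the main step. It is proved in Section 5.3.

**Lemma 5.3.** *For each $\rho_0>1$ there is $w>0$, depending only on $\rho_0$, with the following property. If $\rho\le\rho_0$, then every tidy history has a continuation of length at most five and waste at least $w$.*

**Lemma 5.4.** *If $\rho\le\rho_0$, then every tidy history has $\Phi\ge\eta(\rho_0):=e^{-6\rho_0}w/5$.*

*Proof.* Let $\Phi_0\ge0$ be the infimum of $\Phi$ over tidy histories. By (5.3) and Lemma 5.3, $(1-e^{-5\mu})\Phi_0\ge\mu e^{-6\mu}w$. Now use $1-e^{-5\mu}\le5\mu$ and $\mu\le\rho_0$. ∎

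### 5.2. Lower Bounds on the Competitive Ratio

*Proof of Theorem 1.4 (i).* We may assume $1<\rho\le2$. Put $\eta=\eta(2)$. For the empty history, $Z=3\ell$, all ages are zero, and $\nu\ge0$. By (5.2) and Lemma 5.4,
$$\eta/3\le c\ell+2c+c/\mu-1+h .$$
We have $c=(e^{-\mu}-1+\mu)/\mu\le\mu/2$ and $\ell=c/f$. Letting $h\to0$ gives
$$c^2/f\ge1/2+\eta/3-2c .$$
So either $c\ge\eta/12$ or $c^2\ge(1/2+\eta/6)f$. Since $\rho-1\ge c$, the claim holds with $\alpha=\sqrt{1/2+\eta/6}$ and sufficiently small $f_0$. ∎

*Proof of Theorem 1.3.* Suppose that a $\rho$-competitive algorithm exists for every $\rho\in(\rho^*,\rho^*+1]$. We find a tidy history whose potential is too small.

Start with one joint move in which $A$ is the identity. Give $t^ue_i$ the weight $\ell+u$. Lemma 3.2 applies with $m=3$ and yields a function $y$. By (3.1), $\rho^*\Lambda\psi\le\psi$ on $(0,\infty)$. Therefore
$$(y-\psi)^+(s)\le\rho\int_0^s(y-\psi)^++(\rho/\rho^*-1)\psi(s)+h .$$
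Fix a large $s_0>1$. Grönwall's inequality gives $y\le\psi+\xi$ on $(0,s_0]$, where
$$\xi=e^{\rho s_0}\big((\rho/\rho^*-1)\psi(s_0)+h\big).$$

Put $x=\psi(s_0)+2\xi$ and end the move at time $x-\ell$. For large $s_0$ this time is at least one. Since $y(s_0)<x$, the number $s=\mathbb E\nu/3$ is at least $s_0$.

A slot of age $g<1$ now contains an accepted element of weight $x-g$. Put $\gamma(r)=\psi(s_0)-\psi(s_0-r)$. As $\varphi$ is nonincreasing with values in $[0,c]$, we get
$$\frac13\,\mathbb E\sum_j\varphi(g_j)\le\int_{s-1}^s\varphi(x-y(\sigma))\,d\sigma\le c(s-s_0)+\int_0^1\varphi(\gamma(r))\,dr .$$
Equation (3.1) at $s_0$ can be written as $(1-1/\rho^*)\psi(s_0)-c(s_0-1)=\int_0^1\gamma$. Substituting both facts into (5.2), with $Z=3x$, gives
$$\Phi/3\le\int_0^1\Delta(\gamma(r))\,dr+\Big(\frac1{\rho^*}-\frac1\rho\Big)\psi(s_0)+2c\xi+h. \tag{5.4}$$

After a tidying step, Lemma 5.4 shows that the left side is at least $\eta(\rho^*+1)/3$. The right side does not depend on the algorithm. It is continuous in $\rho$, since rescaling only multiplies $\psi$ by a constant.

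Let $h\to0$ and $\rho\downarrow\rho^*$ with $s_0$ fixed. Only the integral remains, and now $c=1-1/\rho^*$. Next let $s_0\to\infty$. By Lemma 3.1, $\gamma(r)\to r$ uniformly on $[0,1]$. The integral tends to $\int_0^1\Delta=0$, a contradiction. ∎

### 5.3. Proofs

#### 5.3.1. A Lemma on Spanning Trees of $K_4$

We write vectors in $\{0,1\}^3\subseteq\mathbb R^3$ as strings. The six vectors $100,010,001,110,011,111$ represent the matroid of $K_4$. Consider the bases
$$C_1=\{100,110,011\},\qquad C_2=\{001,010,111\},\qquad C_3=\{001,110,011\}.$$

Three slots initially contain $100,010,001$, in this order. They have *types* $k=(k_1,k_2,k_3)\in\{1,2,3\}^3$. There are four stages. Slot $i$ is renewed once in stage $k_i$, and once more in stage 4 if $k_i=1$. Renewals within a stage occur one at a time, in any order. In stages $1,2,3,4$, the new vector is chosen from $C_1,C_2,C_3,C_3$, respectively. The slot vectors must be independent at all times.

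Let $K$ consist of the following ten type vectors:

* (a) $(2,2,3),\ (2,3,3),\ (3,2,3),\ (3,3,3)$;
* (b) $(3,1,1),\ (3,1,3),\ (3,3,1)$;
* (c) $(1,2,3),\ (2,1,3),\ (2,3,1)$.

**Lemma 5.5.** *If $k\in K$ and $001$ is chosen in one of the stages $2,3,4$, then it is chosen in stage 3.*

*Proof.* (a) The third slot contains $001$ throughout stage 2, so no other slot can take it then. Stage 4 has no renewal.

(b) The first slot contains $100$ throughout stage 1, so the vectors chosen in that stage lie in $\{110,011\}\subseteq C_3$. Stage 2 has no renewal. After stage 3 the slots contain three independent members of $C_3$. One of them is $001$, and it was chosen in stage 3.

(c) Each stage $j$ has exactly one renewal. Call the chosen vector $z_j$, and let $z_0$ be the initial vector of the slot of type 3. Any three consecutive terms of $z_0,\dots,z_4$ are independent.

For the first two type vectors, $z_0=001$. For $(2,3,1)$, we have $z_0=010$, and $z_1=011$ because $z_1$ is independent of $100$ and $010$. In all cases $001\in\operatorname{span}(z_0,z_1)$, and $001$ is not parallel to $z_1$. Hence
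$$001\notin\operatorname{span}(z_1,z_2). \tag{5.5}$$
In particular, $z_2\neq001$.

Suppose that $z_4=001$. Independence of $z_2,z_3,z_4$ leaves only $(z_2,z_3)=(010,110)$ or $(111,011)$. Independence of $z_1,z_2,z_3$ then forces $z_1=011$ in the first case and $z_1=110$ in the second. Both contradict (5.5). ∎

#### 5.3.2. Proof of Lemma 5.3

Suppose that the lemma fails for $\rho_0$. Then there is a sequence of choices of $f$, $h$, $\rho\le\rho_0$, an algorithm, and a tidy history, such that all continuations of length at most five have waste at most $\omega$, where $0<\omega\to0$. All $o(1)$ terms refer to this sequence. Put $\delta=\omega^{1/4}$.

Call a run along such a continuation *punctual* if every renewal replaces a vector of age at least $1-\delta$, and no age ever exceeds $1+\delta$. Ages start at most one, and they increase only at unit rate while active. So a run that is not punctual contributes at least $\delta^2/2$ to the age and renewal terms of $W$. By Markov's inequality, a run is punctual with probability at least $1-2\delta^2$.

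At a tidy history, the *phase* of slot $i$ is $\theta_i=1-g_i\in[0,1]$.

**Step 1: phases are almost uniform.** We claim that, at the end of every continuation of length at most four, including the empty one,
$$\sup_{0\le u\le1}\big|\Pr(\theta_i<u)-u\big|=o(1)\qquad(i=1,2,3). \tag{5.6}$$

Append a single move of length one on $i$, and a tidying step. Let $n(u)$ count the renewals before time $u$ in this move. Put $T(u)=S_{\{1,2,3\}\setminus\{i\}}(u)$. By (4.2),
$$T(u)-T(0)=cu-\mathbb E[g_i(u)-g_i(0)]-c\,\mathbb En(u).$$

At most two renewals in this move replace a vector of age at least $1/2$. The expected number of other renewals is at most $8\omega$. Also $g_i(u)\le2$. Thus runs that are not punctual contribute $o(1)$ to the two expectations.

In a punctual run, if $u\le1-\delta$ and $|u-\theta_i|>\delta$, then
$$n(u)=\mathbf 1[\theta_i<u],\qquad |g_i(u)-g_i(0)-u+n(u)|\le\delta .$$
In each run the excluded times have measure at most $3\delta$. Since $1-c=1/\rho$, it follows that
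$$\int_0^1\Big|T(u)-T(0)-\frac{\Pr(\theta_i<u)-u}{\rho}\Big|\,du=o(1).$$

We have $T\ge0$, $\int_0^1T\le\omega$, and $\rho\le\rho_0$. Hence $\Pr(\theta_i<u)-u+\rho T(0)$ tends to zero in $L^1[0,1]$. This function is at least $\rho T(0)-u$, so $T(0)=o(1)$. Thus $\Pr(\theta_i<u)$ tends to $u$ in $L^1$. It is monotone with values in $[0,1]$, so the convergence is uniform. This proves (5.6).

**Step 2: shifting the phases.** Let $\theta_i$ be the phases at the given history. For $\sigma\in\{0,\frac13,\frac23\}^3$, make a single move of length $\sigma_i$ on each $i$ with $\sigma_i>0$, and then tidy. Let $\theta_i'$ be the new phases, and put $k_i=\lceil3\theta'_i\rceil$.

With probability $1-o(1)$, the run is punctual and every $\theta_i$ is at distance more than $2\delta$ from $\frac13\mathbb Z$. In that case $\theta_i'$ is within $\delta$ of the fractional part of $\theta_i-\sigma_i$, and
$$k_i\equiv\lceil3\theta_i\rceil-3\sigma_i\pmod 3 .$$
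For fixed $\theta$, the right sides run through all 27 type vectors as $\sigma$ varies. By averaging, some fixed $\sigma$ satisfies
$$\Pr(k\in K)\ge10/27-o(1). \tag{5.7}$$
We make these moves. They have total length at most two, and their choice does not depend on the outcome of the algorithm's coins.

**Step 3: presenting the spanning trees.** Let $Q_0$ be the current frame, and restart the clock. Regard $C_1,C_2,C_3$ as matrices. Make three joint moves so that the frame at time $u$ is
$$t^uQ_0C_1\ \ (0\le u<\tfrac13),\qquad t^uQ_0C_2\ \ (\tfrac13\le u<\tfrac23),\qquad t^uQ_0C_3\ \ (\tfrac23\le u\le\tfrac53),$$
and then tidy. The total length so far is less than four.

During these moves every slot vector is a power of $t$ times $Q_0z$, where $z$ is one of our six vectors. Call $z$ its *direction*. Call the interval $[(j-1)/3,j/3)$ *stage $j$*, for $1\le j\le5$. Let $E_j$ be the event that a vector of direction $001$ is accepted in stage $j$.

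By (5.6), with probability $1-o(1)$ the run is punctual and every $\theta_i'$ is at distance more than $2\delta$ from $\frac13\mathbb Z$. Consider only such runs. The first renewal of slot $i$ is within $\delta$ of $\theta_i'$. The second is within $2\delta$ of $\theta_i'+1$, unless the moves end first. So slot $i$ is renewed once in stage $k_i$, once in stage $k_i+3$ if $k_i\le2$, and at no other time. The first four stages therefore follow the rules of Section 5.3.1.

Each slot is renewed exactly once in stages $3,4,5$. Hence each direction of $C_3$ is accepted exactly once in these stages. Its final phase is its acceptance time minus $2/3$. By (5.6),
$$\Pr(E_3)=1/3+o(1),\qquad\Pr(E_4)=1/3+o(1).$$

Now consider the alternative continuation in which $C_2$ is kept until time $4/3$, followed by tidying. The same argument, for stages $2,3,4$, gives $\Pr(E_2)=1/3+o(1)$ there. The two inputs coincide before time $2/3$. Since the algorithm is online, $\Pr(E_2)=1/3+o(1)$ also holds in the original continuation.

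In the original continuation, each slot is renewed exactly once in stages $2,3,4$. The three vectors accepted in these stages occupy the slots together at time $4/3$, so their directions are distinct. Thus $E_2,E_3,E_4$ are disjoint on the runs under consideration, and their union has probability $1-o(1)$. Lemma 5.5 and (5.7) now give
$$\frac{10}{27}-o(1)\le\Pr(E_3)=\frac13+o(1),$$
a contradiction. ∎

## 6. An Online Algorithm with One Random Bit

We prove Theorem 1.4 (ii). Let $V$ and $\pi$ be as in Proposition 2.1. Put $\partial_e(R)=V(R+e)-V(R)$ and $\lambda=\sqrt{3c\ell}$.

**Algorithm TwoCopies**

**Step 0:** Set $R_1=R_2=\emptyset$, and choose $i^*\in\{1,2\}$ uniformly.

**Step 1:** Process each arriving element $e$ as follows.

* [Case 1: $e$ increases the rank of the arrived set] Insert $e$ into both $R_1$ and $R_2$.
* [Case 2: otherwise] For $i=1,2$ in turn, insert $e$ into $R_i$ if $\partial_e(R_i)+\partial_e(R_1\cup R_2)\ge\lambda$ for the current sets.

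Throughout, hold a basis of $R_{i^*}$ of value $V(R_{i^*})$.

We first check that such a basis can be maintained. Let $B_0$ be the set of elements handled so far in Case 1. Both $R_i$ contain $B_0$, so they span the arrived set.

In Case 1, let $X,Y$ be bases of the previously arrived set, and apply (2.1) to $X+e$, $Y$, and $e$. Every set $X+j$ with $j\in Y\setminus X$ is dependent. Hence $v(X+e)-v(X)\le v(Y+e)-v(Y)$, and equality holds by symmetry. So adding $e$ to the held basis keeps it optimal. Moreover, each of $V(R_1)$, $V(R_2)$, and $V(R_1\cup R_2)$ grows by the same amount as $v(B_0)$.

In Case 2, let $B$ be an optimal basis of $R_i$. Suppose that an optimal basis $B'$ of $R_i+e$ has larger value. Part 4 of Proposition 2.1 gives $j\in B$ with
$$v(B')+v(B)\le v(B'-e+j)+v(B+e-j)\le v(B)+v(B+e-j).$$
So one cancellation suffices.

Each insertion in Case 2 increases $V(R_1)+V(R_2)+V(R_1\cup R_2)$ by at least $\lambda$. The total number $T$ of these insertions therefore satisfies
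$$\lambda T\le3(\mathrm{OPT}-v(B_0)). \tag{6.1}$$

At the end, put $q^i_e=\partial_e(R_i)$ for $i=1,2$, and $q^0_e=\partial_e(R_1\cup R_2)$. The insertion rule and the submodularity of $V$ give $q^0_e+\max(q^1_e,q^2_e)\le\lambda$ for every $e$. Submodularity and monotonicity of $V$ also give $\pi(q^i)\le V(R_i)$. The vector $q^1\wedge q^2$ vanishes on $R_1\cup R_2$. For an optimal set $B^*$, the submodularity of $\pi$ now yields
$$\begin{aligned}V(R_1)+V(R_2)&\ge\pi(q^1\wedge q^2)+\pi(q^1\vee q^2)\\&\ge V(R_1\cup R_2)+\mathrm{OPT}-\sum_{e\in B^*}\max(q_e^1,q_e^2)\\&\ge2\,\mathrm{OPT}-\sum_{e\in B^*}\big(q^0_e+\max(q_e^1,q_e^2)\big)\ \ge\ 2\,\mathrm{OPT}-\lambda|B_0| .\end{aligned}$$
By (6.1), the expected payoff is at least
$$\mathrm{OPT}-\frac\lambda2|B_0|-\frac{3c}{2\lambda}\big(\mathrm{OPT}-v(B_0)\big).$$
We have $v(B_0)\ge\ell|B_0|$ and $\lambda/(2\ell)=3c/(2\lambda)=\sqrt{3f}/2$. So the expected payoff is at least $(1-\sqrt{3f}/2)\,\mathrm{OPT}$. ∎

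## 7. Concluding Remarks

For no positive fee does the equality of ratios in Theorem 1.1 extend to randomized algorithms. The exact randomized ratio for M♮-concave valuations remains open. As $f\to0$, Theorem 1.4 places its excess over one between $\alpha\sqrt f$ and $(\sqrt3/2+o(1))\sqrt f$. We have not estimated $\alpha-1/\sqrt2$, and tracking the constants in our proof would give only a very small value.

Lemma 5.5 uses all four triangles of $K_4$. We do not know whether a separation occurs with capacity two, or for assignment valuations.

## Appendix A. Proof of Lemma 3.1

Write $\rho=\rho^*$, $\mu=\mu^*$, and $\beta=\mu/\rho=1-e^{-\mu}$. The function $\kappa(r)=\rho e^{-\mu(1-r)}$ is a probability density on $[0,1]$ with mean $(\rho-1)/\mu$. For $s\ge1$, put
$$D(s)=\psi(s)-\int_0^1\kappa(r)\psi(s-r)\,dr-c/\beta .$$
By (3.1), $\psi'(s)=\rho(\psi(s)-\psi(s-1)-c)$ for $s>1$. Differentiating $D$ then gives $D'=\mu D$.

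On $[1/\rho,1]$ we have $\psi(s)=\ell e^{\rho s-1}$. Hence
$$\int_0^1\kappa(r)\psi(1-r)\,dr=\ell\Big(\frac{1-e^{-\beta}}\beta+e^{\rho-1}-e^{\mu-\beta}\Big).$$
It follows that $D(1)=(\ell/\beta)(e^{\mu-\beta}-1-f)$, which is zero by (1.1). Thus $D$ vanishes identically.

Differentiating $D=0$ gives $\psi'(s)=\int_0^1\kappa(r)\psi'(s-r)\,dr$ for $s>1$. The derivative $\psi'$ is zero on $(0,1/\rho)$ and positive on $(1/\rho,1)$. It is therefore positive just after $1$, and it cannot have a first zero in $(1,\infty)$. This proves monotonicity.

Finally, put $\zeta(s)=\psi(s)-cs/(1-1/\rho)$. The identity $D=0$ becomes $\zeta(s)=\int_0^1\kappa(r)\zeta(s-r)\,dr$ for $s\ge1$. This is a renewal equation for $\zeta(1+\cdot)$, with probability density $\kappa$ and a continuous forcing term supported on $[0,1]$. By the key renewal theorem [8, Chapter XI], the locally bounded solution of such an equation has a finite limit. ∎

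## References

[1] B.V. Ashwinkumar, R. Kleinberg, Randomized online algorithms for the buyback problem, in: WINE 2009, LNCS 5929, pp. 529–536.

[2] M. Babaioff, J.D. Hartline, R.D. Kleinberg, Selling ad campaigns: online algorithms with cancellations, in: EC 2009, pp. 61–70.

[3] G.P. Bollen, J. Draisma, An online version of Rota's basis conjecture, arXiv:1312.5953.

[4] R.A. Brualdi, Comments on bases in dependence structures, Bull. Austral. Math. Soc. 1 (1969) 161–167.

[5] F. Constantin, J. Feldman, S. Muthukrishnan, M. Pál, An online mechanism for ad slot reservations with cancellations, in: SODA 2009, pp. 1265–1274.

[6] A.W.M. Dress, W. Wenzel, Valuated matroids, Adv. Math. 93 (1992) 214–250.

[7] F. Ekbatani, Y. Feng, R. Niazadeh, Online resource allocation with cancellations, arXiv:2210.11570.

[8] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.

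[9] S. Fujishige, Z. Yang, A note on Kelso and Crawford's gross substitutes condition, Math. Oper. Res. 28 (2003) 463–469.

[10] S. Fukuda, A. Shioura, T. Tokuyama, Buyback problem with discrete concave valuation functions, Discrete Optim. 26 (2017) 78–96.

[11] Y. Kawase, X. Han, K. Makino, Unit cost buyback problem, in: ISAAC 2013, LNCS 8283, pp. 435–445.

[12] K. Murota, Discrete Convex Analysis, SIAM, Philadelphia, 2003.
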